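# Solvability Thresholds of Revised Prioritized Planning on Random Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Revised prioritized planning (RPP) always succeeds in a valid infrastructure, where no start or goal position blocks the way between two others. Outside this class its guarantee requires a suitable priority order, and finding one is NP-hard. We study how far the guarantee extends when the tasks are random and all starts and goals are distinct vertices of a roadmap.

We prove three results. a) On any roadmap, let the endpoints be paired uniformly at random, and suppose that on average at most $d<2(\sqrt2-1)$ other endpoints separate an endpoint from a connected transit area. Then an order that guarantees success can be computed after withdrawing an expected $O(1)$ robots. The constant is best possible for the known sufficient condition. b) On the $L\times L$ grid with $\rho L^2$ uniformly random tasks and robots that leave on arrival, RPP with the best order has a sharp threshold at $\rho=1-p_c\approx0.407$, where $p_c$ is the site percolation threshold. c) If the robots stay at their goals, then with high probability RPP succeeds with an efficiently computed order for $\rho<\rho_0\approx0.119$, and fails with every order for $\rho>1-p_c$. The exact threshold in this last case remains open. In contrast, every rule that ranks each robot by its own task fails on these grid instances once the number of robots is much larger than $L^{8/5}$.

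*Note to Practitioners*—A layout in which parked vehicles never block anyone uses much of the floor for aisles. When tasks are assigned at random, it is enough that blocking is rare on average. In a large system with full dead-end lanes two places deep, for example, fewer than one task on average has to be refused. With lanes three places deep the guarantee is lost.

## I. Introduction

In prioritized planning [2], robots plan one at a time and each avoids those that planned before it. The method is fast but incomplete. Čáp, Novák, Kleiner and Selecký [1] introduced a revised version, RPP, in which a robot also avoids the starts of all lower-priority robots. They gave a sufficient condition for its success and showed that the condition holds for every priority order in a *valid infrastructure*, now usually called a well-formed instance. Their experiments also included *free-formed* tasks with random starts and goals, on which the algorithms often failed as the number of robots grew. They did not determine how many such robots prioritized planning can handle.

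Later theory has concentrated on the worst case. Ma et al. [3] studied which instances are solvable under some order. Morag et al. [4] showed that recognizing them is NP-hard. Geft and Halperin [5] proved NP-completeness of monotone motion planning, which is the question whether some order satisfies the condition of [1]. Recent completeness results concern well-formed instances [6] or ordered storage and retrieval [7]. Dense random grid instances can be solved by coupled rearrangement methods [8], but these results do not cover prioritized planning.

In practice, priorities come from path lengths [9], randomized search [10], rescheduling after a failure [11], or precedence constraints between starts, goals and paths [12], [13]. We use such precedence constraints too. We know of no earlier proof that any of these methods succeeds on free-formed tasks at positive density.

This paper makes three contributions.

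1) We show that for random tasks an infrastructure only needs to be valid *on average*. The result holds on every roadmap, at the price of withdrawing an expected constant number of robots, and we find the sharp constant (Theorems 3 and 4).

2) For free-formed tasks on the square grid, we find the exact density at which start-avoiding paths cease to exist under the best order (Theorem 8). It is the density at which the vertices not occupied by starts stop percolating. Below it a greedy order serves all robots, and above it every order fails within the first $\log^3L$ robots. This is the exact threshold of RPP for robots that leave on arrival.

3) For robots that stay at their goals, we show that RPP with computed priorities handles $\Theta(L^2)$ free-formed tasks (Theorem 9). The valid-infrastructure guarantee, random priorities and length-based priorities all stop at $\Theta(L^{8/5})$ (Theorem 11).

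The proofs adapt three known ideas: the exposure of an epidemic one individual at a time [14], the proof of the mean-field bound for percolation by Duminil-Copin and Tassion [15], and the counting of "bicycles" in random 2-SAT [16]. The paper is theoretical and contains no experiments.

## II. Problem Definition

A *roadmap* is a finite connected undirected graph with vertex set $V$. Each of $n$ robots has a *task* $\langle s_i,g_i\rangle$. The $2n$ *endpoints* $s_1,g_1,\dots,s_n,g_n$ are distinct vertices. Robots may wait, and a robot standing at a vertex obstructs exactly the paths through that vertex. Discs on a grid whose spacing exceeds their diameter are an example.

### Notation

Let $S$ be the set of starts, $G$ the set of goals, and $Q=S\cup G$. Given a priority order, $S^{>i}$ denotes the starts of the robots after robot $i$, and $G^{<i}$ the goals of the robots before it. The order is

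- *start-admissible* if every robot $i$ has an $s_i$–$g_i$ path that avoids $S^{>i}$;
- *admissible* if every robot $i$ has an $s_i$–$g_i$ path that avoids $S^{>i}\cup G^{<i}$.

RPP plans for each robot $i$ in turn a trajectory that avoids $S^{>i}$ and the trajectories already planned. We assume that its single-robot planner is complete, but not how it chooses among trajectories. Three facts connect the definitions to the algorithm.

- RPP can succeed only if the order is start-admissible.
- If the order is admissible, then RPP and its synchronized and asynchronous decentralized versions succeed [1]. The reason is that a robot can wait at its start until all earlier robots have arrived.
- Suppose that robots leave the roadmap on arrival, which is a standard variant of the problem [17]. By the same waiting argument, RPP then succeeds *if and only if* the order is start-admissible.

**Problem 1 (Priority Assignment Problem).** Given a roadmap and tasks, find an admissible order, or a start-admissible order if robots leave on arrival.

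### Assumptions on Tasks

*Random tasks on $Q$* are obtained by assigning the vertices of a given set $Q$ to $s_1,g_1,\dots,s_n,g_n$ by a uniformly random bijection. For *free-formed tasks*, $Q$ is itself a uniformly random set of $2n$ vertices. An event holds *with high probability* (w.h.p.) if its probability tends to 1 as the instance grows.

## III. Infrastructures That Are Valid on Average

A *hub* is a nonempty connected set $H\subseteq V\setminus Q$. The *depth* of an endpoint $x$ is the least number of endpoints other than $x$ on a path from $x$ to $H$. The *mean depth* is the average of the $2n$ depths. If it is zero, the infrastructure is valid and every order is admissible.

### Precedence Constraints

An *access forest* is a spanning forest of the roadmap whose roots are the vertices of $H$. A *blocking pair* $(a,x)$ consists of two endpoints such that $a$ is a proper ancestor of $x$. Dijkstra's algorithm, with cost 1 for stepping onto an endpoint and 0 otherwise, gives a *minimal* access forest. In this forest the number of blocking pairs equals the sum of the depths.

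Each blocking pair $(a,x)$ gives one *arc*:

- the *down* arc $a\to x$ if $a$ is a start, since the robot at $a$ should leave first;
- the *up* arc $x\to a$ if $a$ is a goal, since the robot heading for $a$ should arrive later.

The *precedence digraph* has an edge from robot $i$ to robot $j$ whenever an arc leads from an endpoint of $i$ to an endpoint of $j$. Loops are allowed and count as cycles. A *withdrawn* robot is removed from the instance together with its task.

**Algorithm 1: Priorities from an Access Forest**

1. Compute a minimal access forest and its precedence digraph.
2. While there is a directed cycle, withdraw one robot of a shortest one.
3. Return a topological order of the remaining robots.

### Properties

A *chain* of length $k$ is a sequence $u_1,v_1,\dots,u_k,v_k$ of distinct endpoints such that $u_t$ and $v_t$ belong to the same robot and $v_t\to u_{t+1}$ for $t<k$. Its *terminals* are $u_1$ and $v_k$. A *circuit* is a chain together with an arc $v_k\to u_1$, considered up to cyclic shifts.

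**Proposition 2.** *For every access forest and every subset of the robots:*

*a) each topological order of the precedence digraph is admissible;*

*b) the relation $\to$ is transitive;*

*c) the robots of a shortest directed cycle form a circuit.*

*Proof.* a) Let robot $i$ follow the forest from $s_i$ to $H$, cross $H$, and follow the forest to $g_i$. Every other endpoint on this route is an ancestor of $s_i$ or $g_i$. If it is a start, its robot precedes $i$. If it is a goal, its robot follows $i$.

b) Let $u\to w\to v$. If both arcs are down, then $u$ is a start and an ancestor of $v$. If both are up, then $v$ is a goal and an ancestor of $u$. An up arc followed by a down arc would make $w$ both a goal and a start. In the remaining case $u$ is a start, $v$ is a goal, and both are ancestors of $w$. One of them is then an ancestor of the other, and either possibility gives $u\to v$.

c) A loop is a circuit of length 1. If a longer cycle entered and left some robot through the same endpoint, then by b) that robot could be skipped. So a shortest cycle enters and leaves each robot through different endpoints. ∎

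Put $d_*=2(\sqrt2-1)\approx0.828$.

**Theorem 3.** *Fix $0<d<d_*$. Take any roadmap, set $Q$ of $2n$ endpoints and hub with mean depth at most $d$, and choose random tasks on $Q$. Algorithm 1 returns an admissible order of the robots that it keeps. The expected number of withdrawn robots is at most*
$$-\ln\left(1-d-\tfrac{d^2}{4}\right)+o(1),$$
*where the $o(1)$ term depends only on $n$ and $d$.*

*Proof.* By Proposition 2 the order is admissible and each withdrawal destroys a circuit. It remains to count circuits. Put $K=\lceil\ln^2n\rceil$.

To specify a potential circuit or chain, we choose a blocking pair and a type, down or up, for each arc. For a chain we also choose the terminals. There are at most $2nd$ blocking pairs. For $k\le3K$, the probability that $k$ given disjoint sets $\{u_t,v_t\}$ are all tasks is
$$\prod_{j=1}^k\frac1{2n-2j+1}=\frac{1+o(1)}{(2n)^k}.$$
Given this event, independent fair coins decide which end of each task is the start.

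An up arc entering $u_t$ requires $u_t$ to be a goal. A down arc leaving $v_t$ requires $v_t$ to be a start. These two requirements are the same event, and the other two cases require nothing of robot $t$. The probability that its coin agrees with the chosen types is therefore an entry of
$$M=\begin{pmatrix}1/2&1\\1/2&1/2\end{pmatrix}.$$
Here the row is the type of the entering arc and the column is the type of the leaving arc, both in the order down, up. The eigenvalues of $M$ are $(1\pm\sqrt2)/2$. So the entries of $(dM)^k$ are $O(\lambda^k)$, where $\lambda=d/d_*<1$.

Summing over all choices gives, for $k\le K$,
$$\mathbb E[\text{number of circuits of length }k]\le(1+o(1))\,\frac{\operatorname{tr}\big((dM)^k\big)}{k}.\tag{1}$$
In the same way, for any $A,A'\subseteq Q$,
$$\mathbb E[\text{number of chains of length }k\text{ with }u_1\in A,\ v_k\in A']=O\!\left(\frac{|A||A'|\lambda^k}{n}\right).\tag{2}$$

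By (2), a chain of length $K$ exists with probability $O(n\lambda^K)=o(1/n)$. This event contributes $o(1)$ to the expected number of withdrawals. Outside it, all circuits are shorter than $K$. The theorem now follows from (1) and
$$\sum_{k\ge1}\frac{\operatorname{tr}\big((dM)^k\big)}{k}=-\ln\det(I-dM)=-\ln\left(1-d-\tfrac{d^2}4\right).\qquad∎$$

The same count applies simultaneously to up to three robot-disjoint chains and circuits of length at most $K$. The bounds then multiply, up to a factor $1+o(1)$. We use this in Section IV.

### Limitations

A *lane roadmap* consists of a hub and of dead-end paths, called *lanes*, attached to it. All lane vertices are endpoints.

**Theorem 4.** *Fix $d>d_*$ and $h$. Take lane roadmaps with at most $h$ vertices per lane and mean depth at least $d$, and choose random tasks. Then the least number of robots that must be withdrawn for an admissible order to exist tends to infinity in probability as $n\to\infty$.*

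*Proof.* Fix $k\ge3$. Let $X$ count the circuits of length $k$ whose arcs lie in $k$ different lanes. Each robot of such a circuit travels between two different lanes, so it must visit every ancestor of both its endpoints. Every arc of the circuit is therefore a necessary precedence, and one of its robots must be withdrawn.

Let $\bar d$ be the mean depth, so $d\le\bar d\le h$. Almost all $k$-tuples of blocking pairs lie in different lanes. The count behind (1) thus gives
$$\mu:=\mathbb EX=(1+o(1))\operatorname{tr}\big((\bar dM)^k\big)/k.$$

Robot-disjoint pairs of circuits contribute at most $(1+o(1))\mu^2$ to $\mathbb E[X(X-1)]$. To count the other pairs, regard lanes as vertices and robots as edges. A circuit counted by $X$ is determined by its edges, since its reversal would need the opposite arcs. Two different circuits that share a robot therefore form a graph with $v$ vertices and $e$ edges, where $v<e\le2k$. The expected number of such graphs is $O(n^{v-e})=O(1/n)$.

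So $\operatorname{Var}X\le\mu+o(1)$, and w.h.p. the circuits are robot-disjoint. By Chebyshev's inequality, at least $\mu/2$ withdrawals are needed with probability at least $1-4/\mu-o(1)$. Since $d>d_*$, taking $k$ large makes $\mu$ arbitrarily large. ∎

Mixing lanes of lengths 1 and 3 approximates every mean depth in $[0,1]$, so $d_*$ cannot be increased in Theorem 3. Lanes of length 2 have mean depth $1/2$, and the bound of Theorem 3 is then about $0.83$ robots. Lanes of length 3 have mean depth $1>d_*$.

Theorem 4 limits the sufficient condition of [1]. It does not exclude that RPP succeeds with an inadmissible order through favorable timing.

## IV. Free-Formed Tasks

The roadmap is now the four-connected grid $\Lambda=\{1,\dots,L\}^2$, and $N=L^2$. Distances and diameters are measured in the maximum norm. A *$*$-path* may also take diagonal steps.

Let $p_c$ be the critical probability of site percolation on $\mathbb Z^2$, and put $q_c=1-p_c$. It is known that $0.556<p_c<0.68$ [18], [19], and numerically $p_c\approx0.5927$ [20]. Define
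$$\kappa(q)=\frac{q}{1-q}\cdot\frac{1-q_c}{q_c},$$
so that $\kappa(q)<1$ exactly when $q<q_c$.

### Percolation Estimates

Given a set $B$ of *blocked* vertices, call the other vertices *free*. In the *independent model*, each vertex is blocked independently with probability $q$. We use Russo's formula, the BK inequality [21], and two standard facts.

**Duality** [22]. Divide the boundary of a rectangle into four consecutive parts, with neighboring parts sharing an end vertex. Then a free path joins the first part to the third, or a blocked $*$-path joins the second part to the fourth.

**Exponential decay** [23], [24], [25]. In the independent model with $q<q_c$, the probability that a blocked $*$-path of diameter at least $t$ starts at a given vertex decays exponentially in $t$. For $q>q_c$, the same holds for free paths.

A uniformly random set of $m$ vertices is distributed as the independent model with $q=m/N$, conditioned on an event of probability at least $1/(N+1)$. For two disjoint random sets of given sizes, we use independent vertices with three states and condition on an event of probability at least $1/(N+1)^2$. Events of probability $o(N^{-2})$ therefore stay negligible after conditioning.

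Throughout, $r=\lceil C\ln L\rceil$, where $C$ is a sufficiently large constant depending on the density.

**Proposition 5.** *Fix $q<q_c$, and let $B$ be a uniformly random set of a given size at most $qN$. W.h.p. the largest component $H$ of $\Lambda\setminus B$ meets every path in $\Lambda$ of diameter at least $r$.*

*Proof.* W.h.p. no blocked $*$-path has diameter $r$ or more. By duality, every strip of $r+1$ consecutive rows or columns then has a free lengthwise crossing. Each horizontal crossing meets each vertical one, so all of them lie in one component $H$. A path of diameter at least $r$ crosses some strip in the short direction, and hence meets $H$. All other components thus have at most $r^2$ vertices, while $|H|\ge L$. ∎

Let $Y_B(x)$ be the least number of vertices of $B\setminus\{x\}$ on a path from $x$ to a vertex at distance $r$ from $x$. It is at most $r$ and depends only on the vertices within distance $r$ of $x$. If $H$ meets every path of diameter at least $r$, then some path from $x$ to $H$ has at most $Y_B(x)$ vertices of $B\setminus\{x\}$.

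The next estimate is a form of the mean-field bound. Its exact constant matters below, so we give the proof, following the method of [15].

**Proposition 6.** *In the independent model with $q<q_c$, suppose that the ball of radius $r$ around $x$ lies in $\Lambda$. Then $\mathbb P(Y_B(x)\ge j)\le\kappa(q)^j$ for all $j\ge1$.*

*Proof.* Work in $\mathbb Z^2$ with $x=0$ and $p=1-q$. Let $f_k(p)$ be the probability that some path from $0$ to distance $k$ has all its vertices other than $0$ free.

For a finite set $A\ni0$, let $\partial A$ be the set of vertices outside $A$ with a neighbor in $A$. Write $0\leadsto_Ay$ if some path from $0$ to $y$ has all its inner vertices free and in $A$. Put
$$\varphi(A)=p\sum_{y\in\partial A}\mathbb P(0\leadsto_Ay).$$

**Step 1: $\varphi(A)\ge1$ whenever $p>p_c$.** Let $A\cup\partial A$ lie within distance $b$ of $0$, and let $k>b$. Split a self-avoiding path from $0$ to distance $k$ at its first vertex $y$ outside $A$. The part before $y$, the vertex $y$ and the part after $y$ are disjoint. The BK inequality gives $f_k\le\varphi(A)f_{k-b}$. If $\varphi(A)<1$, then $f_k\to0$, which contradicts $p>p_c$.

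**Step 2: the case $j=1$.** Work in the ball of radius $r$. Call a vertex *exposed* if it is at distance $r$ from $0$, or if one of its neighbors is joined to distance $r$ by a free path. Let $\mathcal A$ be the set of unexposed vertices. Then $\mathbb P(0\in\mathcal A)=1-f_r$.

Exploring the free paths inward from distance $r$ inspects only exposed vertices. So the event $\mathcal A=A$ is independent of the states of the vertices in $A$.

Suppose that $\mathcal A=A\ni0$. Every $y\in\partial A$ is exposed. It is also blocked, since otherwise its neighbors would be exposed. If moreover $0\leadsto_Ay$, then $y$ is pivotal for the event that defines $f_r$. Russo's formula and Step 1 give, for $p>p_c$,
$$(1-p)f_r'(p)\ \ge\ \sum_{A\ni0}\mathbb P(\mathcal A=A)\,\frac{\varphi(A)}p\ \ge\ \frac{1-f_r(p)}p.$$
Integrating from $p_c$ to $p$ yields
$$\mathbb P(Y_B(0)\ge1)=1-f_r(p)\le\frac{1-p}p\cdot\frac{p_c}{1-p_c}=\kappa(q).$$

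**Step 3: general $j$.** Let $w(y)$ be the least number of blocked vertices other than $0$ on a path from $0$ to $y$ in the ball. Along any path, $w$ increases by at most one per step, and only on entering a blocked vertex. Suppose that $Y_B(0)\ge j$. Then each of the disjoint sets $\{y\in B:w(y)=t\}$, $t=1,\dots,j$, meets every path from $0$ to distance $r$. So the event $Y_B(0)\ge1$ occurs $j$ times disjointly, and the BK inequality applies. ∎

At low density we need a stronger bound.

**Proposition 7.** *Let $B$ be a uniformly random set of $qN$ vertices, where $q\le1/32$. The expected number of $x\in\Lambda$ with $Y_B(x)\ge1$ is $O(Nq^4+rLq^2+r^2q)$. If only vertices $x\in B$ are counted, this bound can be multiplied by $q$.*

*Proof.* Consider the square $x+\{1,\dots,r+1\}\times\{0,\dots,r\}$ and its three rotations about $x$ by right angles. The four squares are disjoint and avoid $x$. Each has a corner adjacent to $x$.

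Suppose that $Y_B(x)\ge1$. In each square that lies in $\Lambda$, no free path joins this corner to the two far sides. By duality, a blocked $*$-path joins the two sides that contain the corner. There are at most $t8^{t-1}$ candidate paths with $t$ vertices, and $\sum_tt8^{t-1}q^t\le2q$.

Any $t$ given vertices are all blocked with probability at most $q^t$. Hence, if $j$ of the squares lie in $\Lambda$,
$$\mathbb P(Y_B(x)\ge1)\le(2q)^j,\qquad\mathbb P(x\in B,\ Y_B(x)\ge1)\le q(2q)^j.$$
Finally, $j=4$ for all but $O(rL)$ vertices, $j\ge2$ for all but $O(r^2)$ vertices, and $j\ge1$ for every vertex. ∎

We also use the following **concentration** property. Consider a sum over $x\in\Lambda$ of terms in $[0,r]$, each determined by the states within distance $r$ of $x$. When the states are independent, the sum splits into $(2r+1)^2$ sums of independent terms. By Hoeffding's inequality, for fixed $\varepsilon>0$ it deviates from its mean by more than $\varepsilon N$ with probability $\exp(-\Omega(N/r^4))$. This stays negligible after conditioning on set sizes.

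### Start-Avoiding Paths

**Algorithm 2: Greedy Priorities**

1. Let $U$ be the set of all robots.
2. While some $i\in U$ has an $s_i$–$g_i$ path that avoids the starts of the other robots in $U$, give $i$ the next priority and delete it from $U$.
3. If $U$ is empty, return the order. Otherwise report failure.

Any order returned by this algorithm is start-admissible.

**Theorem 8.** *Fix $0<\rho\le1/2$ and take $n=\lfloor\rho N\rfloor$ free-formed tasks on $\Lambda$.*

*a) If $\rho<1-p_c$, then w.h.p. Algorithm 2 returns a start-admissible order.*

*b) If $\rho>1-p_c$, then w.h.p. in every order some robot $i$ among the first $\log^3L$ has no $S^{>i}$-avoiding path.*

*In particular, for robots that leave on arrival, $1-p_c$ is the exact solvability threshold of RPP with the best order.*

*Proof.* a) We analyze an auxiliary process in which the starts disappear in uniformly random order, and then compare it with the algorithm.

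**Step 1: revealing the tasks.** Reveal the sets $S$ and $G$, but not their pairing. Put $B_n=S$. For $m=n,\dots,1$, choose one of the $m$ goals that have not been chosen yet, preferring a goal $g$ with $Y_{B_m}(g)=0$. Reveal its start, and delete that start from $B_m$ to obtain $B_{m-1}$.

Given the past, the revealed start is uniform in $B_m$, whichever goal was chosen. So for each $m$, the pair $(B_m,G)$ is a uniformly random pair of disjoint sets of sizes $m$ and $n$.

Let $Z_m$ be the number of all $g\in G$ with $Y_{B_m}(g)\ge1$. It is nondecreasing in $m$. If $Z_m<m$, then a preferred goal is available at stage $m$.

**Step 2: w.h.p. $Z_m<m$ for all $m\ge1$.** Fix $\beta$ with $\kappa(\rho)<\beta<1$, and put $m_t=\lfloor\beta^tn\rfloor$. It suffices to show that $Z_{m_t}\le\beta m_t$ whenever $m_t\ge1$. Indeed, for $m_{t+1}<m\le m_t$ we then have $Z_m\le\beta^{t+1}n<m$.

First let $t$ be fixed and $m=m_t$. In the independent three-state model, $Y_{B_m}(x)$ does not depend on the state of $x$. By Proposition 6, the mean of $Z_m$ in this model is at most
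$$n\,\kappa(m/N)+O(rL)\ \le\ \rho N\cdot\frac{m/N}{1-\rho}\cdot\frac{1-q_c}{q_c}+O(rL)\ =\ \kappa(\rho)\,m+o(N).$$
Since $m=\Omega(N)$, concentration gives $Z_m\le\beta m$ w.h.p.

Now let $t_0$ be a large constant, $t>t_0$ and $q=m_t/N$. Proposition 7 and Markov's inequality give
$$\mathbb P(Z_{m_t}>\beta m_t)=O\left(q^3+rq/L+r^2/N\right).$$
There are $O(\log L)$ such values of $t$, and the bounds sum to $O(\beta^{3t_0})+o(1)$. Letting first $L$ and then $t_0$ tend to infinity proves the claim.

**Step 3: the algorithm succeeds.** Apply Proposition 5 to $S$ to obtain $H$. By Steps 1 and 2, w.h.p. the goal chosen at each stage $m$ is joined to $H$ by a path that avoids $B_m$.

Let $U$ be the final set of Algorithm 2. Let $D$ be the component of $\Lambda\setminus\{s_j:j\in U\}$ that contains $H$. Since the algorithm has stopped,
$$\text{no }j\in U\text{ has both }s_j\text{ adjacent to }D\text{ and }g_j\in D.\tag{3}$$

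We show by induction along the stages that every goal lies in $D$. Let $g$ be chosen at stage $m$, and follow a $B_m$-avoiding path from $H$ to $g$. If it leaves $D$, then its first vertex outside $D$ is a start $s_j\notin B_m$ with $j\in U$. So $g_j$ was chosen at an earlier stage and lies in $D$. This contradicts (3).

If $U$ were nonempty, some $s_j$ with $j\in U$ would be adjacent to $D$, because $\Lambda$ is connected. Since $g_j\in D$, this again contradicts (3).

b) By exponential decay, w.h.p. all components of $\Lambda\setminus S$ have diameter less than $r$. Call a robot *short* if its endpoints are within distance $2r+1$, and *long* otherwise.

The expected number of short robots is $O(r^2)$, so w.h.p. there are fewer than $\log^3L-1$. The expected number of pairs of short robots whose starts are within distance $r+1$ is $O(n^2(r^2/N)^3)=o(1)$. So w.h.p. there is no such pair.

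Delete only the starts of long robots from $\Lambda$. Each remaining component then contains at most one start, and so has diameter at most $2r$. In any order, the first long robot must avoid the starts of all other long robots. After its first step, a self-avoiding path of this robot stays in one such component. It therefore cannot reach its goal. ∎

Exchanging starts with goals and reversing the order shows that the existence of $G^{<i}$-avoiding paths has the same threshold.

### Robots That Stay at Their Goals

We now need both conditions at once. Define $\rho_0$ by
$$\kappa(2\rho_0)=\frac{d_*}{1+d_*}=\frac{6-2\sqrt2}{7}.$$
The bound $p_c<0.68$ gives $\rho_0>1/12$, and the numerical value of $p_c$ gives $\rho_0\approx0.119$.

Below this density Theorem 3 applies. On the grid, the few circuits can moreover be removed by local detours, so that no robot is withdrawn.

**Theorem 9.** *Fix $0<\rho<\rho_0$ and take $n=\lfloor\rho N\rfloor$ free-formed tasks on $\Lambda$. A polynomial-time algorithm finds w.h.p. an admissible order of all $n$ robots. With this order, RPP and its decentralized versions succeed when robots stay at their goals.*

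*Proof.* **Step 1: the mean depth.** Apply Proposition 5 to $Q$ to obtain the hub $H$. The depth of $x$ is at most $Y_Q(x)$. Put $\kappa=\kappa(2\rho)$. By Proposition 6 and concentration, w.h.p. the mean depth is at most $\kappa/(1-\kappa)+o(1)$. As $\rho<\rho_0$, this is at most a constant $d<d_*$.

Fix such a set $Q$ and a minimal access forest $F$. The tasks on $Q$ are still random. By Proposition 5, the forest path from any vertex to its root has diameter at most $r$. Call two vertices *close* if they are within distance $6r$. The two ends of an arc are close.

**Step 2: circuits are isolated.** As in Theorem 3, w.h.p. no chain has length $K=\lceil\ln^2n\rceil$. We claim that w.h.p. the following hold for all circuits $\Gamma,\Gamma'$ that are equal or robot-disjoint.

(i) No chain that is robot-disjoint from $\Gamma\cup\Gamma'$ has both terminals close to endpoints of $\Gamma\cup\Gamma'$.

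(ii) Two different endpoints of $\Gamma\cup\Gamma'$ are close only if they are the ends of one arc of $\Gamma$ or $\Gamma'$.

(iii) No endpoint of $\Gamma$ is close to a corner of $\Lambda$.

We count violations as in (1) and (2). In (i), each terminal has $O(Kr^2)$ possible positions once the circuits are specified. In (ii), each endpoint lies on exactly one arc of its circuit, so two different arcs have close ends. There are $O(K^2)$ ways to select these arcs. Given the first, the blocking pair of the second has $O(r^4)$ choices instead of $2nd$. In (iii), one blocking pair likewise has only $O(r^4)$ choices. The sums over the lengths converge, so the expected number of violations is $O(K^2r^4/n)=o(1)$.

Property (i) has the following consequence.

(iv) A chain with both terminals close to endpoints of $\Gamma\cup\Gamma'$ contains only robots of $\Gamma\cup\Gamma'$.

Indeed, a maximal run of other robots in the chain would violate (i).

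Suppose that a circuit shares a robot with $\Gamma$. Cut it just before that robot. By (iv), all its robots belong to $\Gamma$. By (ii), so do all its arcs, and hence it equals $\Gamma$. The circuits $\Gamma_1,\dots,\Gamma_\ell$ of $F$ are thus robot-disjoint. Running the loop of Algorithm 1 on a copy of the instance lists them all.

**Step 3: the detours.** In each $\Gamma_j$ choose one arc, with blocking pair $(a_j,x_j)$. Let $W_j$ be the vertex set of the subtree of $F$ rooted at $a_j$. It lies within distance $r$ of $a_j$. By (ii), different vertices $a_j$ are more than $6r$ apart.

Two vertices disconnect the grid only if they are the two neighbors of a corner. So $\Lambda\setminus\{a_j,x_j\}$ is connected, by (iii). For each vertex of $W_j\setminus\{a_j,x_j\}$, take a shortest path in $\Lambda\setminus\{a_j,x_j\}$ to the complement of $W_j$, and make the next vertex of this path its parent. Give each of $a_j$ and $x_j$ any neighbor outside $\{a_j,x_j\}$ as its parent.

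Vertices outside all the sets $W_j$ keep their paths to $H$, because these sets are closed under taking descendants. A new path from a vertex of $W_j$ leaves $W_j$ at a vertex outside all these sets and then follows an old path. The result is an access forest $F'$ in which every $a_j$ and $x_j$ is a leaf.

Call an arc of $F'$ *new* if it is not an arc of $F$. Both ends of a new arc lie within distance $2r+1$ of the same $a_j$. They are therefore close to $a_j$ and to each other.

**Step 4: $F'$ has no circuit.** Suppose that $\Gamma^*$ is a circuit of $F'$. If it has no new arc, it is one of the $\Gamma_j$. Otherwise, cutting it at its new arcs gives chains of $F$ to which (iv) applies. In both cases all robots of $\Gamma^*$ belong to $\Gamma_1\cup\dots\cup\Gamma_\ell$.

By (ii), each arc of $\Gamma^*$ then joins the two ends of an arc of some $\Gamma_j$. So $\Gamma^*$ runs around a single $\Gamma_j$ in one of the two directions, and it has an arc between $a_j$ and $x_j$. This is impossible, since both are leaves of $F'$.

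By Proposition 2, the precedence digraph of $F'$ is acyclic and its topological orders are admissible. ∎

Only a few distinct priorities are needed.

**Corollary 10.** *In the setting of Theorem 9, w.h.p. the robots can be divided into $O(\log^6L)$ levels so that every order that respects the levels is admissible.*

*Proof.* By (1), w.h.p. $\ell\le K$. Cut a chain of $F'$ at its new arcs. The first and last pieces are shorter than $K$. By (iv), the other pieces contain only robots of the $\Gamma_j$. So the chain has length $O(K^2)$.

Now take a directed path in the precedence digraph of $F'$. Consider a run of consecutive inner robots, each entered and left through a single endpoint. By transitivity these endpoints are pairwise joined by arcs, so they are pairwise close and the run has $O(r^2)$ robots. Deleting all such runs leaves a chain. Every directed path therefore has $O(K^2r^2)$ robots. Let the level of a robot be the length of the longest directed path that ends in it. ∎

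### Static Priorities

A *static rule* sorts the robots by scores $f(s_i,g_i,\xi_i)$ and breaks ties at random. The random variables $\xi_i$ are independent, identically distributed and independent of the tasks. The function $f$ may depend on $L$ and $n$. Random, longest-first and shortest-first priorities are static rules.

**Theorem 11.** *Take $n\le N/2$ free-formed tasks on $\Lambda$.*

*a) If $n=o(L^{8/5})$, then w.h.p. the endpoints form a valid infrastructure.*

*b) There is an absolute constant $c>0$ such that, for large $L$, every static rule gives a start-admissible order with probability at most $2\exp(-cn/L^{8/5})$.*

*Proof.* a) Put $q=2n/N=o(L^{-2/5})$. By Proposition 7, the expected number of endpoints with $Y_Q(x)\ge1$ is $O(Nq^5+rLq^3+r^2q^2)=o(1)$. By Proposition 5, w.h.p. all depths are zero.

b) Put $\delta=1/400$ and $m=\lceil L^{8/5}\rceil$. Reveal $\lfloor\delta n/m\rfloor$ groups of $m$ robots, one after another. Before each group, the set $A$ of unused vertices has size at least $(1-\delta)N$.

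Call a robot of the group *early* if its score, including the tie-breaker, lies in the first $\delta$-fraction of the score distribution of a uniform task in $A$. Otherwise call it *late*. Call a vertex $y$ *bad* if $y\notin A$, or if a robot starting at $y$ is early with probability more than $1/2$. At most $3\delta N$ vertices are bad.

Call a vertex of $A$ *good* if it has four neighbors and none of them is bad. At most $12\delta N+4L\le13\delta|A|$ vertices of $A$ are not good. So with probability at least $\delta-(13\delta)^2-o(1)\ge\delta/3$, a robot is early, has a good endpoint, and has nonadjacent endpoints.

Let $X$ count the endpoints of early robots of the group whose four neighbors are starts of late robots of the group. If $X>0$, the order is not start-admissible.

Suppose that a given robot is early, has nonadjacent endpoints and has a good endpoint $x$. Take four further robots in turn. Each of them, with conditional probability at least $1/(3N)$, is late, starts at a prescribed neighbor of $x$, and has its goal outside the neighbors of $x$. Hence
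$$\mathbb EX\ge m(m-1)\cdots(m-4)\cdot\frac\delta3\cdot(3N)^{-4}=\Omega(1).$$

On the other hand, $X$ is at most the number of five-vertex crosses covered by the $2m$ endpoints of the group. Put $q=2m/|A|$. Counting disjoint and overlapping pairs of crosses gives $\mathbb EX^2=O\big((Nq^5)^2+Nq^5\big)=O(1)$.

Thus $\mathbb P(X>0)\ge(\mathbb EX)^2/\mathbb EX^2\ge c'$ for an absolute constant $0<c'\le1/2$, whatever the earlier groups were. All groups have $X=0$ with probability at most $(1-c')^{\lfloor\delta n/m\rfloor}$, which gives the bound. ∎

By a union bound, polynomially many restarts with fresh random priorities all fail w.h.p. once $n\ge L^{8/5}\log^2L$. To reach positive density, the priority of a robot has to depend on the tasks of the others.

## V. Conclusion

On random tasks with distinct endpoints, revised prioritized planning succeeds far outside valid infrastructures. On any roadmap, a mean depth bounded below $2(\sqrt2-1)$ suffices to serve all but an expected constant number of robots, and this constant is sharp for admissible orders. On the square grid, computing the priorities raises the number of free-formed tasks that RPP can handle from order $L^{8/5}$ to order $L^2$. For robots that leave on arrival, the limiting density is exactly $1-p_c$.

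For robots that stay at their goals, we have not determined what happens at grid densities between $\rho_0$ and $1-p_c$. Our results also concern solvability only. The quality of the trajectories that RPP returns at these densities remains open.
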